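# Checkpoint or Guess: A Memory Threshold Below Which Backpropagation Collapses to Zeroth-Order Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized subspaces, sketches and activation compression save memory in gradient and hypergradient computation by accepting extra variance. We determine how much they can save on worst-case deep ReLU networks. Consider any randomized algorithm that reaches the weights through matrix-vector products, using $t$ forward products per layer and polynomially many transposed products. Let $S_*$ be the memory that binomial checkpointing needs under this budget. We construct networks on which every algorithm with less than a constant fraction of $S_*$ can be simulated from $t$ black-box evaluations of the network. In dimension $d$, the best achievable squared cosine with the gradient therefore falls from $1$ to $(t\pm1)/d$ as memory crosses this threshold. The sample complexity of a well-conditioned stochastic bilevel problem rises from $\Theta(1/\varepsilon)$ to $\Theta(d/(t\varepsilon))$. The bounds are information-theoretic and cover biased, nonlinear and adaptive compression.

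## 1 Introduction

Stochastic bilevel optimization (SBO) minimizes
$$\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\qquad x\in\mathbb R^d,$$
where $f$ and $g$ are expected losses. When a deep network computes these losses, the hypergradient is assembled from reverse passes. A reverse pass consumes activations in the opposite order to the one in which they are produced. There are three established ways to avoid storing them all.

**Checkpointing.** One can keep a few activations and recompute the others [2, 5]. With $s$ stored states and $t$ forward evaluations per step, about $\binom{s+t}{t}$ steps can be reversed. No checkpointing schedule does better [3, 4].

> **Limitation 1.** *The classical optimality theorems concern schedules that store whole states. They do not cover approximate or randomized estimators.*

**Forward-only methods.** Finite differences and forward gradients [10] need memory independent of depth, but each pass returns one directional derivative.

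> **Limitation 2.** *With $t$ passes, their relative variance is of order $d/t$.*

**Randomized compression.** A growing literature looks for a point between these extremes [1, 6–9]. For SBO, the BROS method of Zhang et al. [1] works in random subspaces and retains the convergence order of full-space methods. It reduces activation storage by a constant factor and leaves further reductions open. Oktay et al. [6] found that sampling every layer's Jacobian makes the variance exponential in depth. That observation concerns particular estimators, which leaves the general question: *can any algorithm use much less memory than checkpointing and still improve on forward-only methods?*

We show that in the worst case the answer is no. The proof has to allow an algorithm to store mixtures of activations and to send many weak backward signals in parallel. It may also hide a useful query in the difference of two useless ones.

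**C1. A simulation theorem.** After an exponentially small perturbation, any linear map can be implemented by a ReLU network whose internal structure is useless below the checkpointing threshold. The algorithm's whole run can be reproduced from $t$ evaluations of the map (Theorem 1).

**C2. The optimal accuracy of memory-limited estimators.** Below the threshold, the expected squared cosine with the gradient is at most $(t+1)/d$, up to an arbitrarily small error. Finite differences attain $(t-1)/d$ (Corollary 1).

**C3. A jump in bilevel sample complexity.** Crossing the threshold multiplies the sample complexity of a quadratic SBO problem by $\Theta(d/t)$ (Corollary 2).

**Table 1.** Gradient estimation with $t$ forward products per layer, width $n$ and $b$-bit precision. Rounding errors are omitted.

| Method | Memory in bits | Expected squared cosine |
|---|---|---|
| Binomial checkpointing | $O(S_*)$ | $1$ |
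| Finite differences | $O(nb)$ | $(t-1)/d$ |
| **Any algorithm (this paper)** | at most $cS_*$ | at most $(t+1)/d+\delta$ |

Appendix A discusses earlier work and the ideas we borrow.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\Pi_X$ for the orthogonal projection onto a subspace $X$, or onto the range of a matrix $X$, and $\Pi_X^\perp=I-\Pi_X$. Scalar functions act entrywise. The constants $c,C,C_0,C_1$ are absolute.

## 2 Memory-limited differentiation

### 2.1 Networks and algorithms

A ReLU network of depth $L$ and width $n$ is a map $\mathcal N:\mathbb R^d\to\mathbb R^k$ of the form
$$h_0=x,\qquad h_j=(M_jh_{j-1}+\mathrm{bias}_j)_+,\qquad \mathcal N(x)=M_Lh_{L-1},$$
with at most $n$ units per layer. The biases are known. We differentiate with respect to $x$.

In one *product*, an algorithm chooses a layer $j$ and a real vector $v$. It receives $M_jv$ (a forward product) or $M_j^\top v$ (a transposed product). Each entry is rounded to the nearest *word*, meaning an element of $2^{-b}\mathbb Z\cap[-2^b,2^b]$.

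Between products the algorithm keeps a state of $S$ bits. It also has a free step counter and an unlimited read-only random seed. Its queries, state updates and output are arbitrary measurable functions of the information available to it.

### 2.2 The two baselines

Define the checkpointing threshold by
$$s_*=\min\Big\{s\ge1:\ b\Big(\tbinom{s+t}{t}-1\Big)\ge L\Big\},\qquad S_*=nbs_*.$$
For fixed $t$ and $L\ge b$, we have $S_*\asymp nb\,(L/b)^{1/t}$. In particular, $S_*\asymp nL$ when $t=1$.

**Proposition 1 (after Griewank [2]).** *The output of rounded backpropagation can be computed with $O(S_*)$ bits, using at most $t$ forward products and one transposed product per layer.*

*Proof.* Cut the network into stretches of $b$ layers. A snapshot of a stretch consists of its output and its ReLU patterns, and takes $O(nb)$ bits. It suffices to deliver the snapshots in reverse order.

Advance to some snapshot and store it. Deliver the later ones recursively with $s-1$ slots, then the stored one, then the earlier ones with $t-1$ passes. The number delivered satisfies $r(s,t)=r(s-1,t)+1+r(s,t-1)$ and $r(0,t)=r(s,0)=0$. Hence $r(s,t)=\binom{s+t}{t}-1$. ∎

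The second baseline evaluates a scalar network at $x$ and at perturbations of $x$ along $t-1$ random coordinates. It uses $O(nb)$ bits. Where the network is affine, its expected squared cosine with the gradient is $(t-1)/d$, up to rounding.

### 2.3 The hard network

Let $q$ bound the number of products, and let $\delta$ be the allowed simulation error. Put
$$Q=\lceil C_0\,dkqb/\delta\rceil,\qquad m=Q^{30},\qquad \beta=\lfloor b/2\rfloor,\qquad J=\lfloor L/C_1\rfloor.$$
Let $w$ be the largest power of two not exceeding $n/C_1$. For $1\le\ell\le J$, draw matrices with independent centered Gaussian entries:

- $W_\ell\in\mathbb R^{w\times w}$, with variance $1/w$;
- $A_\ell\in\mathbb R^{m\times w}$ and $B_\ell\in\mathbb R^{m\times m}$, with variance $1/m$.

We call these matrices the *core*.

**Keys.** One part of the network ignores $x$ and generates sign vectors, called keys:
$$\sigma_\ell=\mathbf 1\quad(\ell\le0),\qquad \sigma_\ell=\psi(W_\ell\sigma_{\ell-\beta}),\qquad D_\ell=\operatorname{diag}(\sigma_\ell).$$
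Here $\psi=\operatorname{sign}\circ\operatorname{tri}$, where
$$\operatorname{tri}(y)=\operatorname{dist}\big(\min\{|y|,R\}/\omega,\ \mathbb Z\big)-\tfrac14$$
and $R,\omega$ are absolute constants. The keys form $\beta$ interleaved *chains*, one for each residue of $\ell$ modulo $\beta$.

**Signal.** Fix $G\in\mathbb R^{w\times m}$ with
$$G^\top G=I,\qquad \|G\xi\|_4^4\le3\|\xi\|^4/w.\tag{1}$$
For a first-layer matrix $E\in\mathbb R^{d\times m}$, the other part of the network computes
$$z_0=E^\top x,\qquad z_\ell=B_\ell^\top G^\top D_\ell A_\ell^\top z_{\ell-1}.$$
It outputs the first $k$ coordinates of $z_J$. This output is $(EP)^\top x$, where $P$ consists of the first $k$ columns of
$$A_1D_1GB_1\cdots A_JD_JGB_J.\tag{2}$$

**Planting a linear map.** Given $F\in\mathbb R^{k\times d}$, take an independent standard Gaussian matrix $E_0$ and set
$$E=F^\top(P^\top P)^{-1}P^\top+E_0\Pi_P^\perp.\tag{3}$$
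Then $EP=F^\top$. Lemma 2 turns this computation into a random ReLU network $\mathcal N_F$, of depth $L$ and width at most $n$, with
$$\mathcal N_F(x)=Fx\qquad\text{for }\|x\|\le d.$$
It also shows that rounded backpropagation is accurate on these networks with high probability. Their hardness does not come from numerical instability.

## 3 Analysis below the checkpointing threshold

### 3.1 Assumptions

The constant $C$ is sufficiently large and $c>0$ is sufficiently small.

**Assumption 1 (Sizes).** We have $t\ge1$, $0<\delta<1$, and
$$q\ge L\ge Cbt,\qquad b\ge C\log_2n,\qquad n\ge(2dkqb/\delta)^C.$$

These conditions allow polynomial width and logarithmic precision.

**Assumption 2 (Resources).** The algorithm has $S\le cS_*$ bits and makes at most $q$ products. It also satisfies one of the following:

- (a) it makes at most $t$ forward products with each layer;
- (b) it makes at most $ctL$ forward products in total.

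These budgets hold for every sequence of answers.

### 3.2 Main results

The central lemma says that no backward signal crosses the core.

**Lemma 1 (The core blocks backpropagation).** *Suppose Assumptions 1 and 2 hold, and let $E$ be independent of the core. Let $u$, with $\|u\|\le1$, be any function of $E$, the seed and the exact answers to the algorithm's queries. Then every column $p$ of $P$ satisfies*
$$\Pr\big(|\langle u,p\rangle|>Q^{-7}\big)\le e^{-Q^5}.$$

A change of measure carries this bound over to the planted network and gives the main theorem.

**Theorem 1 (Collapse to zeroth-order access).** *Under Assumptions 1 and 2, every algorithm has a randomized simulator with the following properties.*

1. *The simulator accesses $F$ only through evaluations $v\mapsto Fv$. It makes at most one for each forward product with the first layer, so at most $t$ in case (a).*
2. *Let $\|F_0\|_F\le d$ and $2^{-b}\le\eta\le1$. Let $F=F_0+\eta Z$, where $Z$ has independent standard Gaussian entries. Then the pairs*
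$$(F,\ \text{run of the algorithm on }\mathcal N_F)\qquad\text{and}\qquad(F,\ \text{simulated run})$$
*are within total variation distance $\delta$.*

*The simulator does not depend on $F_0$ or $\eta$.*

**Scope.** The theorem does not assume that the algorithm tries to compute a gradient. Lower bounds for tasks based on evaluations of $F$ transfer to algorithms that can multiply by every weight matrix and its transpose. Proposition 1 shows that the memory condition is optimal up to a constant factor.

## 4 Memory analysis of estimators and bilevel methods

**Corollary 1 (Optimal accuracy and variance).** *Suppose Assumptions 1 and 2(a) hold, with $k=1$ and $d>t$. Let $F$ be standard Gaussian, and write $\nabla=\nabla\mathcal N_F(0)$. Every estimate $\widehat\nabla$ satisfies*
$$\mathbb E\cos^2(\widehat\nabla,\nabla)\le\frac{t+1}{d}+\delta,\qquad 
\mathbb E\frac{\|\widehat\nabla\|^2}{\|\nabla\|^2}\ge\frac{a^2d}{t+1+d\delta},$$
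*where $a=\mathbb E[\langle\widehat\nabla,\nabla\rangle/\|\nabla\|^2]$. For an unbiased estimator, $a=1$.*

Thus raising the memory from $O(nb)$ to $cS_*$ is worth at most about two extra function evaluations.

For SBO, let $\|\theta\|\le2$. A sample is a fresh network $\mathcal N_F$ with $F=\theta^\top+d^{-1/2}Z$. On the ball $\|x\|\le3$, consider
$$f(x,y)=\tfrac12\|x\|^2+y,\qquad g(x,y)=\mathbb E\big[\tfrac12y^2-y\,\mathcal N_F(x)\big],\qquad y\in\mathbb R.\tag{4}$$
Then $y^*(x)=\langle\theta,x\rangle$ and $\nabla\Phi(x)=x+\theta$. Both $g(x,\cdot)$ and $\Phi$ have condition number one, and the minimizer is interior. Samples arrive one at a time and cannot be revisited.

**Corollary 2 (Bilevel complexity).** *Suppose Assumption 1 holds, $d\ge C$, $\delta\le1/(10q)$ and $\varepsilon\le1/16$. Consider an algorithm for (4) with at most $cS_*$ bits and at most $q$ products overall. Suppose it guarantees $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$ for every $\|\theta\|\le2$.*

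1. *If it makes at most $t$ forward products per layer of each sample, it needs at least $d/(32t\varepsilon)$ samples.*
2. *However it divides its work among samples, it needs $\Omega(\min\{d,tL\}/\varepsilon)$ products.*

**Matching upper bounds.** With $O(S_*)$ bits, averaging $O(1/\varepsilon)$ checkpointed gradients solves (4). This takes $O(tL/\varepsilon)$ products, which matches part 2 when $d\ge tL$, up to constant factors in work and memory. With $O(nb)$ bits and $t\le d$, evaluating $t$ coordinates per sample in cyclic order takes $O(d/(t\varepsilon))$ samples. This matches part 1.

**Relation to randomized subspaces.** BROS [1] retains a full-size activation term, so its guarantee is consistent with these bounds. Corollary 2 shows what removing such a term can cost. At a fixed number of passes, every method with memory below $cS_*$ pays the factor $d/t$ on some networks.

## 5 Conclusion and future work

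For worst-case ReLU networks, randomized differentiation has no useful regime between finite differences and checkpointing. The transition between them occurs within a constant factor of memory.

The result has several limits. The weights are read-only and accessed through products. The width is a large polynomial in the other parameters. The networks are adversarial, so compression may still work well on trained or reversible architectures. Finally, (4) is strongly convex: we have not proved that the factor $d/t$ also multiplies the nonconvex rate $\varepsilon^{-2}$.

## Appendix A Related work

**Reversal and compression.** The binomial trade-off and its optimality among schedules are classical [2–4]. A similar trade-off governs hash-chain traversal [12]. The closest work on randomized estimators is [6]. Wei et al. [7] show that compressing nonlinear activations causes bias and propagates error. Both papers analyze specific forms of compression.

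**Oracle lower bounds.** The bilevel bounds [22, 23] and the memory bounds [20, 21] treat a gradient as one oracle answer. We study the memory needed to produce that answer. The dimension penalty for zeroth-order access is known [11]. The new step in Corollary 2 is the reduction to that access model.

**Borrowed techniques.** Lemmas 4 and 5 adapt random-oracle pebbling arguments [13, 14] and the removal of advice by guessing [15]. Lemma 6 adapts the checkpointing recursion. Restarting an algorithm to extract a secret is in the spirit of [16]. Gaussian conditioning under adaptive products is standard [17]. The base-four encoding follows [18], and periodic functions of Gaussian measurements are used to hide information in [19].

## Appendix B Theoretical analysis

### B.1 Constants and conventions

Let $\mathsf h$ be binary entropy in nats, and put $\gamma=2^{-44}$. Choose a small $\alpha>0$, a large $R$ and a small $\omega>0$ with
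$$\mathsf h(4\alpha^2)\le\frac\gamma{16},\qquad \mathsf h(4/R^2)+\frac4{R^2}\le\frac\gamma{32},\qquad \frac\omega\alpha\le\frac\gamma{32},\qquad \frac R\omega\in\mathbb N.$$
Then choose integers $C_1,C_0,C,1/c$ sufficiently large, in this order. Assumption 1 gives
$$w\ge Q^{125},\qquad 2^{-J}\le Q^{-8},\qquad J\ge8\beta(t+1).$$

Let $s\ge1$ be the largest integer with $8\beta\binom{s+t}{t}\le J$. For integers $\lambda,a\ge1$, we have $\binom{\lambda a+t}{t}\ge\frac\lambda2\binom{a+t}{t}$. Taking $\lambda=32C_1$ and $a=s+1$ gives $s_*\le64C_1s$. Assumption 2 therefore implies
$$S\le\gamma s\beta w/128.\tag{5}$$

To obtain (1), let the rows of $\sqrt w\,G$ enumerate a uniform sample space of $m$ four-wise independent signs. Polynomials of degree at most three over a binary field of size in $[m,2m)$ give such a space. Its size divides $w$, so we repeat its points equally often.

For a matrix $H$, call $Hu$ a *right query* and $H^\top v$ a *left query*. Let $\mathcal U$ and $\mathcal V$ be the spans of the vectors $u$ and $v$ queried so far.

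**Gaussian conditioning.** Suppose independent matrices with i.i.d. centered Gaussian entries are queried adaptively. Conditional on all exact answers, they remain independent. Each is distributed as a known matrix plus $\Pi_{\mathcal V}^\perp\widetilde H\Pi_{\mathcal U}^\perp$, where $\widetilde H$ is a fresh copy. This follows by induction on the queries, because orthogonal components of an isotropic Gaussian are independent.

### B.2 Proof roadmap

- **Step 1 (construction).** Lemma 2 realizes the network with ReLUs.
- **Step 2 (keys cost memory).** Lemmas 3–5 show that each key used without recomputation costs $\Omega(w)$ bits.
- **Step 3 (reversal needs many keys).** Lemma 6 rules out using half of the keys in reverse order.
- **Step 4 (correlation needs reversal).** Lemma 7 shows that any noticeable backward signal requires such a use. This proves Lemma 1.
- **Step 5 (simulation).** Transposed products with the first layer then reveal almost nothing about $F$.

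### B.3 Supporting lemmas

**Lemma 2 (Realization).** *The construction has a ReLU implementation of depth $L$ and width at most $n$, with fixed biases and the following properties.*

1. *Each product is determined by at most one query to one of $E,W_\ell,A_\ell,B_\ell$. Each of these occurs in one layer. Right queries to $W_\ell$ and left queries to $E$ arise only from forward products. At most $2m$ entries of an answer depend on $B_\ell$.*
2. *For $F$ as in Theorem 1, there is an event $\mathcal G$ of probability at least $1-\delta/4$ on which $\|F\|_F\le Q$, the singular values of $P$ lie in $[1/2,2]$, and the network equals $Fx$ for $\|x\|\le d$. On $\mathcal G$, rounded evaluation on this ball and rounded backpropagation of a unit vector have error at most $1/n$.*

*Proof.* Put $\Lambda=w^3$. A variable with $|v|<\Lambda$ is carried through a layer by the units $(\Lambda\pm v)_+$ and recovered as half their difference. For $\sigma=\pm1$,
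$$\sigma v=(\Lambda\sigma+v)_++(-\Lambda\sigma-v)_+-\Lambda.$$
The function $\operatorname{cl}(v)=1-(2-(v+1)_+)_+$ equals $\operatorname{sign}v$ when $|v|\ge1$. The function $\operatorname{tri}$ needs $O(1)$ ReLUs.

Store the last $\beta$ keys in the vector $r_\ell=\sum_{i=1}^\beta4^{-i}\sigma_{\ell-\beta+i}$, whose entries have magnitude at least $1/6$. The biases supply $r_0$. Block $\ell$ computes
$$\sigma_{\ell-\beta}=\operatorname{cl}(12r_{\ell-1}),\qquad 
\sigma_\ell=\operatorname{cl}\big(\Lambda\operatorname{tri}(W_\ell\sigma_{\ell-\beta})\big),\qquad 
r_\ell=4r_{\ell-1}-\sigma_{\ell-\beta}+4^{-\beta}\sigma_\ell,$$
and then updates $z$. This takes $O(1)$ layers of width $O(w)$. Give each random matrix its own layer between carried variables, with $E^\top$ acting directly on $x$ in the first layer. Pad the depth to $L$. Part 1 follows.

Let $\mathcal G$ be the intersection of the following events.

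- We have $\|F\|_F\le Q$ and $\|E_0\|_F\le w/2$. Markov's inequality applies, since the expected squares are at most $d^2+dk$ and $dm$.
- The singular values of $P$ lie in $[1/2,2]$. Each $A_\ell$ or $B_\ell$ multiplies the squared norm of an independent vector by $\chi_m^2/m$. This factor is within $Q^{-10}$ of one except with probability $2e^{-Q^{10}/8}$. Apply this to the first $k$ coordinate vectors and their pairwise sums and differences.
- Every product of consecutive factors in (2) has norm at most $w$. Each has expected squared Frobenius norm at most $w$, so this fails with probability at most $16J^2/w$.
- Every entry of every $\operatorname{tri}(W_\ell\sigma_{\ell-\beta})$ has magnitude at least $2/\Lambda$. The arguments are standard Gaussians, so this fails with probability $O(Jw/\Lambda)$.

The failure probabilities sum to at most $\delta/4$. On $\mathcal G$ we have $\|E\|\le w$, and all signal variables have magnitude at most $dw^2<\Lambda/4$. The identities above therefore apply.

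Under rounding, $\operatorname{cl}$ removes the errors in the keys. The vectors $r_\ell$ are exact because $2\beta\le b$. The signal units keep their activation patterns, so their errors propagate linearly and total at most $\operatorname{poly}(n)2^{-b}\le1/n$. ∎

We define $\mathcal N_F$ to be this network on $\mathcal G$. Off $\mathcal G$, we instead carry a small multiple of $Fx$ through $2k$ spare units per layer and rescale at the end. The biases are the same in both cases, and $\mathcal N_F(x)=Fx$ always holds on the ball. Lemma 1 concerns the implementation before this replacement.

For a subspace $X\subseteq\mathbb R^w$, define
$$\mathcal L(X)=\{\sigma\in\{\pm1\}^w:\ \|\Pi_X\operatorname{diag}(\sigma)G\|\ge2^{-8}\}.$$

**Lemma 3 (Three estimates).** *Let $\dim X\le Q^4$.*

1. *We have $|\mathcal L(X)|\le2^we^{-\gamma w}$.*
2. *At most $e^{\gamma w/8}$ sign vectors lie within distance $\alpha\sqrt w$ of $X$.*
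3. *Let $y$ be Gaussian with any mean and covariance $\varsigma^2\Pi_X^\perp$, where $\varsigma\ge\alpha$. For every sign vector $\sigma$,*
$$\Pr\big(\psi(y)=\sigma,\ \|y\|\le2\sqrt w\big)\le\pi_0:=2^{-w}e^{\gamma w/8}.$$

*Proof.* **(1)** Take $1/4$-nets of the unit spheres of $X$ and $\mathbb R^m$, giving at most $9^{Q^4+m}$ pairs $(v,\xi)$. If $\sigma\in\mathcal L(X)$, some pair has $|\langle v,\operatorname{diag}(\sigma)G\xi\rangle|\ge2^{-9}$.

By (1), the entries of $G\xi$ with magnitude above $2^{11}/\sqrt w$ have total norm at most $2^{-10}$. For uniform $\sigma$, Hoeffding's inequality shows that the other entries contribute at least $2^{-10}$ with probability at most $2e^{-2^{-43}w}$. A union bound gives the claim.

**(2)** The ball of radius $\sqrt w$ in $X$ has an $\alpha\sqrt w$-net of size at most $(3/\alpha)^{Q^4}$. A sign vector within $2\alpha\sqrt w$ of a net point disagrees with its signs in at most $4\alpha^2w$ places. The count is at most $(3/\alpha)^{Q^4}e^{\mathsf h(4\alpha^2)w}\le e^{\gamma w/8}$.

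**(3)** The principal minors of $\Pi_X^\perp$ of order $w-\dim X$ sum to one. One of them is therefore at least $w^{-Q^4}$. Reveal the corresponding coordinates of $y$ in order. Their conditional variances, divided by $\varsigma^2$, are at most one and multiply to this minor. Hence at least $w-Q^4(1+\log_2w)$ of these variances are at least $\alpha^2/2$.

On $[-R,R]$, the function $\psi$ agrees with a periodic function whose sign flips under a shift by $\omega/2$. This shift moves a Gaussian of variance at least $\alpha^2/2$ by at most $\omega/\alpha$ in total variation. Each sign of the periodic function thus has conditional probability at most $(1+\omega/\alpha)/2$.

If $\|y\|\le2\sqrt w$, at most $4w/R^2$ coordinates leave $[-R,R]$. A union bound over this exceptional set gives
$$e^{\mathsf h(4/R^2)w}\Big(\frac{1+\omega/\alpha}{2}\Big)^{w-4w/R^2-Q^4(1+\log_2w)}\le\pi_0.\qquad∎$$

Next consider an *observer* with unlimited memory and no initial information about the $W_\ell$. It makes at most $Q^4$ exact queries to each $W_\ell$, and it finishes by computing all keys in order. Once for each $\ell$, it may announce a list of at most $2^we^{-\gamma w}$ sign vectors.

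A sign vector is *covered at $\ell$* once it lies within $\alpha\sqrt w$ of the span of the right queries to $W_\ell$. Let $\vartheta_\ell$ be the index of the query that first covers $\sigma_{\ell-\beta}$ at $\ell$. Key $\ell$ is *early* if, before query $\vartheta_\ell$, the vector $\sigma_\ell$ is covered at $\ell+\beta$ or appears in the announced list for $\ell$.

Let $\Omega$ be the event that $\|W_\ell\sigma_{\ell-\beta}\|\le2\sqrt w$ for all $\ell$. Gaussian concentration gives $\Pr(\Omega^c)\le Je^{-w/2}$.

**Lemma 4 (Early keys are unlikely).** *For any fixed set of $\kappa$ indices, the probability that $\Omega$ holds and all these keys are early is at most $e^{-\gamma w\kappa/2}$.*

*Proof.* For each chosen $\ell$, enumerate the vectors covered at $\ell$ in order of appearance, breaking ties lexicographically. Enumerate in the same way the vectors covered at $\ell+\beta$ or listed for $\ell$. By Lemma 3(2), the two enumerations have lengths at most $e^{\gamma w/8}$ and $2^{w+1}e^{-\gamma w}$.

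Fix one position in each enumeration, and call the corresponding vectors $a_\ell$ and $a'_\ell$. Define a process $Y_\ell$ that equals $\pi_0$ until the query that first covers $a_\ell$ has been chosen, but not yet answered. If $a'_\ell$ has not appeared by then, set $Y_\ell=0$ permanently. Otherwise, from then on set
$$Y_\ell=\Pr\big(\psi(W_\ell a_\ell)=a'_\ell,\ \|W_\ell a_\ell\|\le2\sqrt w\ \big|\ \text{answers so far}\big).$$

At the switch, $a_\ell$ is farther than $\alpha\sqrt w$ from the span of the answered right queries. Gaussian conditioning and Lemma 3(3) show that the switch does not increase $Y_\ell$. An answer from $W_\ell$ changes only $Y_\ell$ and preserves its conditional mean. Hence $\prod_\ell Y_\ell$ is a supermartingale, with final expectation at most $\pi_0^\kappa$.

The matrices are independent given all answers. The final product therefore bounds the conditional probability that $\Omega$ holds and all chosen keys are early with $(\sigma_{\ell-\beta},\sigma_\ell)=(a_\ell,a'_\ell)$. Summing over positions gives $(2e^{-3\gamma w/4})^\kappa\le e^{-\gamma w\kappa/2}$. ∎

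We now return to the memory-limited algorithm in the setting of Lemma 1, and absorb $E$ into its seed. Its *schedule* records which core matrix, if any, is queried at each step and from which side. In Lemmas 5–7 the schedule is fixed in advance. By Assumption 2,
$$\text{at least }3J/4\text{ of the matrices }W_\ell\text{ receive at most }t\text{ right queries.}\tag{6}$$

A query to a matrix $B_\ell$ affects the next state only through $2m$ words, which we call a *message*. There are at most $2^{8mb}$ messages. Given arbitrary messages, the algorithm can be run from any state using only its seed and the matrices $W_\ell,A_\ell$. We use three definitions.

- A *window* is an interval $I\subseteq[1,q]$ of steps. Put $N=2^{15}q$. Restart the algorithm from its true state at the start of $I$ with $N$ message sequences. Let $X$ be the joint span of its right queries to $A_\ell$ during $I$. The window *exposes* $\ell$ if some choice of the sequences gives $\sigma_\ell\in\mathcal L(X)$.
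- A *segment* $[\ell,\ell']$ is a set $\{\ell,\ell+\beta,\ldots,\ell'\}$ in one chain. A *sweep* of it is a subsequence of the schedule consisting of right queries to $W_\ell,W_{\ell+\beta},\ldots,W_{\ell'}$, in this order.
- The segment is *blocked at step $\tau$* if some window $I\subseteq[\tau,q]$ exposes $\ell'$ and no sweep of the segment occurs from $\tau$ through the end of $I$.

**Lemma 5 (Blocked segments cost memory).** *Except with probability $e^{-Q^9}$, no segment is blocked at step $1$, and fewer than $s\beta/16$ pairwise disjoint segments are blocked at any one step.*

*Proof.* Condition on the seed and all $A_\ell$. Fix $\tau$ and $\kappa\le J$. Also fix a state at step $\tau$ and $\kappa$ disjoint segments. For each segment, fix a window satisfying the no-sweep condition and $N$ message sequences running from $\tau$ to the end of that window.

An observer runs these $\kappa N$ copies of the algorithm from the fixed state, completing each step in every copy before starting the next. When the window of a segment $[\ell,\ell']$ ends, it announces the corresponding list $\mathcal L(X)$ for $\ell'$. Finally it computes all keys. It makes at most $JNq+1\le Q^4$ queries to each matrix, and Lemma 3(1) bounds its lists.

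Suppose every list contains its key. If no key of a segment $[\ell,\ell']$ were early, then
$$\vartheta_\ell<\vartheta_{\ell+\beta}<\cdots<\vartheta_{\ell'},$$
and the last of these queries would precede the announcement. They involve different matrices, so they occur at strictly increasing steps of the schedule. They would form a forbidden sweep. Thus every segment contains an early key.

If $\kappa$ disjoint segments really are blocked at $\tau$, one of the fixed choices has all its lists correct. Indeed, take the true state, the true messages up to each window, and then the exposing messages.

For one segment, the endpoints, early index, window and messages can be chosen in at most
$$J^3q^2\,2^{8mbqN}\le e^{\gamma w/8}$$
ways. By Lemma 4, the probability of $\Omega$ together with $\kappa$ disjoint blocked segments is at most $2^Se^{-3\gamma w\kappa/8}$.

For $\kappa=\lceil s\beta/16\rceil$, inequality (5) bounds this by $e^{-\gamma w/4}$. At step $1$ the state is determined by the seed, so the factor $2^S$ disappears and we may take $\kappa=1$. Sum over $\tau$ and add $\Pr(\Omega^c)$. ∎

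Call a set of indices *reversed* if they are exposed by pairwise disjoint windows $I_\ell$, with larger indices having earlier windows.

**Lemma 6 (No long reversal).** *On the event of Lemma 5, every reversed set has fewer than $J/2$ elements.*

*Proof.* **Step 1: one chain.** Let $\ell_1<\cdots<\ell_M$ be reversed indices in one chain. Take steps $\tau_i$ in the temporal order
$$\tau_M\le I_{\ell_M}<\tau_{M-1}\le I_{\ell_{M-1}}<\cdots<\tau_1\le I_{\ell_1}.$$
Suppose each $W_{\ell_i}$ receives fewer than $t'$ right queries from $\tau_M$ onward. Suppose also that at no $\tau_i$ does $[\ell_1,\ell_M]$ contain $s'$ disjoint blocked segments. We claim that, for $s',t'\ge1$,
$$M\le\tbinom{s'+t'}{t'}-2.\tag{7}$$

If $t'=1$, all $M$ singletons are blocked at $\tau_M$, so $M\le s'-1$. If $s'=1$, each $[\ell_1,\ell_i]$ is swept between $\tau_i$ and the end of $I_{\ell_i}$. Then $W_{\ell_1}$ receives at least $M$ queries, so $M\le t'-1$.

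Otherwise, let $j$ be the least index for which $[\ell_1,\ell_j]$ is not swept between $\tau_M$ and the end of $I_{\ell_j}$. Put $j=M+1$ if there is none.

This segment is blocked at every $\tau_i$ with $i>j$. Hence $\ell_{j+1},\ldots,\ell_M$ satisfy the hypotheses with $(s'-1,t')$. If $j\ge3$, minimality gives a sweep of $[\ell_1,\ell_{j-1}]$ from $\tau_M$ onward that ends before $\tau_{j-2}$. Hence $\ell_1,\ldots,\ell_{j-2}$ satisfy them with $(s',t'-1)$. At most two indices remain, so induction and Pascal's identity give (7).

**Step 2: all chains.** Suppose a reversed set has at least $J/2$ elements. By (6), at least $J/4$ of them have at most $t$ right queries to $W_\ell$. Keep only these.

Group the kept indices by $\lceil\ell/\beta\rceil$. Let $\tau(\ell)$ be the earliest start of a window in the group of $\ell$. Call $\ell$ *rich* if its chain contains $s$ disjoint segments blocked at $\tau(\ell)$.

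Let $\ell_1<\cdots<\ell_M$ be the kept indices of one chain that are not rich. The segment $[\ell_1,\ell_M]$ is not blocked at step $1$, so it is swept by the end of $I_{\ell_M}$. Thus (7) applies to the first $M-1$ indices, with $(s',t')=(s,t)$ and $\tau_i=\tau(\ell_i)$. It gives $M<\binom{s+t}{t}$.

Over all chains, at most $\beta\binom{s+t}{t}\le J/8$ kept indices are not rich. At least $J/8$ are therefore rich. There are at most $2J/\beta$ groups, so some group contains at least $\beta/16$ rich indices. They lie in different chains and share the same $\tau(\ell)$. This gives at least $s\beta/16$ disjoint blocked segments at one step, contradicting Lemma 5. ∎

**Lemma 7 (Correlation forces reversal).** *Let $u$ and $p$ be as in Lemma 1. Except with probability $e^{-Q^9}$, the inequality $|\langle u,p\rangle|>Q^{-7}$ implies that some reversed set has at least $J/2$ elements.*

*Proof.* **Step 1: expand the backward pass.** Write $H_1,\ldots,H_{2J}$ for $B_J,A_J,\ldots,B_1,A_1$. Put $O_h=D_\ell G$ if $H_h=B_\ell$, and $O_h=I$ otherwise. Each $O_h$ is an isometry. For a coordinate vector $p_1$,
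$$p_{h+1}=O_hH_hp_h,\qquad p_{2J+1}=p.$$
Regard $u$ as the only right query to a dummy matrix $H_{2J+1}$, made at step $q+1$. After it, append the right queries $p_h$ to $H_h$ for $1\le h\le2J$. There are at most $Q$ steps in all.

For each $h\le 2J$, orthonormalize the right queries to get vectors $u_i$, and the left queries to get vectors $v_i$. Here $i$ is the step number, and a dependent query gives zero. Set $u_{q+1}=u$. With the spans taken just before step $i$, put
$$\phi_i=\Pi_{\mathcal V}^\perp H_hu_i,\qquad \chi_i=\Pi_{\mathcal U}^\perp H_h^\top v_i.$$
Each query removes $\phi_iu_i^\top$ or $v_i\chi_i^\top$ from $\Pi_{\mathcal V}^\perp H_h\Pi_{\mathcal U}^\perp$. At the end $p_h\in\mathcal U$, so
$$H_hp_h=\sum_i\phi_i\langle u_i,p_h\rangle+\sum_iv_i\langle\chi_i,p_h\rangle.\tag{8}$$

**Step 2: list the directions a window can transmit.** Fix $\ell$ and a window $I$. Let $\mathcal U^-$ span the true right queries to $A_\ell$ before $I$. For a message sequence $\mu$, let $X(\mu)$ span the right queries to $A_\ell$ during $I$ when the algorithm is restarted with $\mu$.

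Greedily choose orthonormal vectors $\xi_1,\xi_2,\ldots\in\mathbb R^m$ and sequences $\mu_1,\mu_2,\ldots$ with
$$\|\Pi_{\mathcal U^-+X(\mu_r)}D_\ell G\xi_r\|\ge2^{-7}.$$
Stop after $N$ choices or when no choice remains. These vectors depend only on the seed, the matrices $W$ and $A$, and the history before $I$.

If $N$ choices are made, put $X=\sum_rX(\mu_r)$. The vectors $D_\ell G\xi_r$ are orthonormal, and $\Pi_{\mathcal U^-+X}-\Pi_X$ is a projection of rank at most $q$. Therefore
$$\sum_r\|\Pi_XD_\ell G\xi_r\|^2\ge2^{-14}N-q=2^{-15}N,$$
so $I$ exposes $\ell$. Consequently, if $I$ does not expose $\ell$, the process stops early, and the true messages $\mu$ satisfy
$$\|\Pi_{\mathcal U^-+X(\mu)}D_\ell G\xi\|\le2^{-7}\|\xi\|\qquad\text{for all }\xi\perp\xi_1,\xi_2,\ldots.\tag{9}$$

**Step 3: discard terms that run backward in time.** Put $\zeta=Q^{-10}$. Condition on the seed, the earlier history and all matrices except $H_h$. Then $\phi_i$ or $\chi_i$ is a centered Gaussian with covariance at most $I/m$.

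Gaussian tail bounds and a union bound over polynomially many events show that, except with probability $e^{-Q^9}$:

- $\|p_h\|\le2$ and $\|\phi_i\|^2\le1+\zeta$;
- $|\langle\chi_i,p_h\rangle|\le\zeta\|p_h\|$;
- $|\langle\phi_i,y\rangle|\le\zeta\|y\|$ if $y$ is an earlier $\phi_{i'}$ of the same matrix, or if $y=O_h^\top u_j$ for a right query $j<i$ to $H_{h+1}$;
- $|\langle\phi_i,\xi_r\rangle|\le\zeta$ if $H_h=B_\ell$ and $\xi_r$ was chosen for $\ell$ and a window containing $i$.

Let $a_h=(\langle u_i,p_h\rangle)_i$, indexed by the right queries to $H_h$. For right queries $i$ to $H_h$ and $j$ to $H_{h+1}$, define
$$T_h[j,i]=\langle u_j,O_h\phi_i\rangle\,\mathbf 1\{i<j\}.$$
By Gershgorin's theorem, the matrix with columns $\phi_i$ has norm at most $1+Q\zeta$. The entries removed by the indicator form a matrix of norm at most $Q\zeta$. Together with (8), this gives
$$\|T_h\|\le1+2Q\zeta,\qquad \|a_{h+1}-T_ha_h\|\le4Q\zeta.$$
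Since $\|a_1\|\le1$ and $a_{2J+1}=\langle u,p\rangle$, we obtain
$$|\langle u,p\rangle|\le\|T_{2J}\cdots T_1\|+16Q^{-8}.\tag{10}$$
A nonzero term in this matrix product follows increasing steps ending at $q+1$. We may therefore delete the rows and columns of the appended queries $p_h$.

If $H_h=B_\ell$ and $I$ does not expose $\ell$, then
$$\|T_h[I,I]\|\le2^{-6}.\tag{11}$$
To see this, take a unit vector $a$ supported on $I$ and put $y=\sum_ia_i\phi_i$. Its norm is at most $1+Q\zeta$, and its projection onto the span of the $\xi_r$ has norm at most $\sqrt{NQ}\,\zeta$. The orthonormal vectors $u_j$ for rows $j\in I$ lie in $\mathcal U^-+X(\mu)$. Thus (9) bounds $\|T_h[I,I]a\|$ by $2^{-7}(1+Q\zeta)+\sqrt{NQ}\,\zeta+Q\zeta\le2^{-6}$.

**Step 4: sum over all backward paths.** Let $\nu_\ell(i)$ be the largest size of a reversed subset of $\{\ell,\ldots,J\}$ whose windows lie in $[1,i]$. Put $\nu_{J+1}=0$.

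For $H_h=B_\ell$, each nonzero entry $T_h[j,i]$ has $\nu_\ell(j)\ge\nu_{\ell+1}(i-1)$. Write $T_h=T_h^=+T_h^>$, according to whether equality holds.

The matrix $T_h^=$ is a direct sum of blocks, one for each common value $\nu$. Let $i_0$ be the first column and $j_0$ the last row of a nonzero block. Its nonzero entries lie in $I\times I$, where $I=[i_0,j_0]$. This window cannot expose $\ell$, since otherwise
$$\nu_\ell(j_0)\ge\nu_{\ell+1}(i_0-1)+1=\nu+1.$$
Hence (11) gives $\|T_h^=\|\le2^{-6}$. It follows that $\|T_{h+1}T_h^=\|\le2\cdot2^{-6}$ and $\|T_{h+1}T_h^>\|\le2$.

Expand the product in (10) into $2^J$ terms using these splittings. Along a path of increasing steps, the count $\nu$ never decreases, and each factor $T^>$ raises it. If every reversed set has fewer than $J/2$ elements, each nonzero term has more than $J/2$ factors $T^=$. Therefore
$$\|T_{2J}\cdots T_1\|\le2^J\cdot2^J\cdot2^{-3J}=2^{-J}\le Q^{-8}.$$
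Then (10) gives $|\langle u,p\rangle|\le17Q^{-8}\le Q^{-7}$. ∎

**Proof of Lemma 1.** There are at most $(6J+1)^q\le e^{Q^2}$ schedules. For each schedule satisfying (6), force the algorithm to follow it: whenever the algorithm would deviate, it queries zero and keeps its state. The forced run agrees with the original whenever the original follows that schedule.

By Lemmas 5–7, a forced run has $|\langle u,p\rangle|>Q^{-7}$ with probability at most $2e^{-Q^9}$. A union bound over schedules proves the lemma. ∎

### B.4 Proof of the main theorem

We work with the implementation of Lemma 2 before the replacement off $\mathcal G$. This changes the joint law by at most $\delta/4$. Put $\rho=Q^{-6}$. Throughout this proof, $\mathcal U$ and $\mathcal V$ are the query spans of $E$.

**Step 1: right queries avoid $P$.** Let $\mathcal B$ be the event that $\|\Pi_{\mathcal U}P\|>\rho$ at some point of the run.

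First let $E$ be standard Gaussian and independent of the core. Apply Lemma 1 to each orthonormalized right query to $E$ and each column of $P$. Since $\sqrt{qk}\,Q^{-7}\le\rho$, this gives $\Pr(\mathcal B)\le qk\,e^{-Q^5}$.

Given the core, this independent law and the planted law (3) differ only in the distribution of $EP$. In the first, its rows are centered Gaussians with covariance $P^\top P$. In the second, it equals $F_0^\top+\eta Z^\top$.

When $\|EP\|_F\le Q$ and the singular values of $P$ lie in $[1/2,2]$, the ratio of the second density to the first is at most
$$(2/\eta)^{dk}e^{2Q^2}\le e^{3Q^2}.$$
Under the planted law we therefore have
$$\Pr(\mathcal B\cap\mathcal G)\le qk\,e^{3Q^2-Q^5}\le\delta/4.\tag{12}$$

**Step 2: the simulator.** The simulator draws the core itself, so it knows $P$ and can answer every query that does not involve $E$. It generates exact answers for $E$ as they are needed, and passes the resulting rounded products to the algorithm. By linearity, it suffices to answer unit queries orthogonal to the earlier queries on the same side.

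In the real run, condition on the core, $F$, the seed and the earlier answers. Put $\mathcal K=\mathcal U+\operatorname{range}(P)$. Then $E$ is known on $\mathcal K$, and $E^\top$ is known on $\mathcal V$. The remaining part is $\Pi_{\mathcal V}^\perp\widetilde E\Pi_{\mathcal K}^\perp$, with $\widetilde E$ standard Gaussian.

For a left query $v\perp\mathcal V$, the projection of $E^\top v$ onto $\mathcal K$ is determined by the earlier answers and by $P^\top E^\top v=Fv$. The other component is a fresh standard Gaussian on $\mathcal K^\perp$. The simulator samples this law exactly with one evaluation of $F$.

For a right query $u\perp\mathcal U$, the simulator first checks that $\|\Pi_{\mathcal U+\mathbb Ru}P\|\le\rho$ and that the singular values of $P$ lie in $[1/2,2]$. If either check fails, it returns zeros for the rest of the run. Otherwise put
$$P'=\Pi_{\mathcal U}^\perp P,\qquad a=(P'^\top P')^{-1}P^\top u.$$
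Then $\Pi_{\mathcal K}u=P'a$. The least singular value of $P'$ is at least $1/3$, so $\|a\|\le9\rho$ and $\|P'a\|\le3\rho$.

The real answer $Eu$ is Gaussian with covariance $(1-\|P'a\|^2)\Pi_{\mathcal V}^\perp$ and mean
$$\Pi_{\mathcal V}Eu-\Pi_{\mathcal V}^\perp E\Pi_{\mathcal U}Pa+\Pi_{\mathcal V}^\perp F^\top a.$$
The earlier answers determine the first two terms. The simulator samples the same Gaussian with the last term omitted.

**Step 3: coupling.** Shifting an isotropic Gaussian of standard deviation $\varsigma$ by a vector $z$ in its supporting subspace changes its law by at most $\|z\|/(2\varsigma)$ in total variation. Here $\varsigma\ge1/2$. When $\|F\|\le Q$, each omission therefore costs at most $9\rho Q$.

Couple the two runs step by step. They agree unless $\mathcal G$ fails, $\mathcal B\cap\mathcal G$ occurs in the real run, or one of these Gaussian couplings fails. Including the initial replacement, the total variation distance is at most
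$$\frac\delta4+\frac\delta4+\frac\delta4+9q\rho Q\le\delta.$$
Only left queries to $E$ use evaluations of $F$, and these are the forward products with the first layer. ∎

### B.5 Proofs of the corollaries

**Proof of Corollary 1.** Consider the simulated run, with the cosine of a zero estimate defined as zero. Orthonormalize its evaluation directions, append the output direction, and complete to a basis. Each basis vector depends only on independent randomness and on earlier coordinates of $\nabla$. The coordinates of $\nabla$ in this basis are therefore independent standard Gaussians.

The output lies in the span of the first $t+1$ basis vectors. By symmetry, their expected share of $\|\nabla\|^2$ is $(t+1)/d$. Theorem 1 adds at most $\delta$. For the second claim, Cauchy–Schwarz gives
$$a^2\le\mathbb E\cos^2(\widehat\nabla,\nabla)\cdot\mathbb E\frac{\|\widehat\nabla\|^2}{\|\nabla\|^2}.\qquad∎$$

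**Proof of Corollary 2.** First consider any procedure that makes at most $r$ evaluations of the sampled maps $F$ in total. Give $\theta$ a centered Gaussian prior with covariance $I/d$, and orthonormalize the directions within each sample. Each observation is then $\langle v,\theta\rangle$ plus independent Gaussian noise of variance $1/d$.

The posterior is Gaussian with precision $d(I+\sum vv^\top)$, even for adaptive directions. Since $\operatorname{tr}\sum vv^\top\le r$, at least $d/2$ eigenvalues of the posterior covariance are at least $1/(d+2r)$. Thus $\|\hat x+\theta\|^2$ stochastically dominates $\chi^2_{\lceil d/2\rceil}/(d+2r)$. For $d\ge C$, each of the events
$$\|\hat x+\theta\|^2\ge\frac{d}{4d+8r},\qquad \|\theta\|\le2$$
has probability at least $0.9$.

Suppose such a procedure simulates our algorithm within total variation $0.1$ for every $\|\theta\|\le2$. Then for some such $\theta$, the first event has probability at least $1/2$ in the real run. Hence $\varepsilon\ge d/(8d+16r)$. Since $\varepsilon\le1/16$,
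$$r\ge\frac{d}{32\varepsilon}.\tag{13}$$

For part 1, apply Theorem 1 to each sample. Given $\theta$, the incoming state is independent of the new network, so it can be treated as part of the seed. At most $q$ samples are queried, and the total error is at most $q\delta\le0.1$. With $K$ samples the simulation uses at most $Kt$ evaluations. Inequality (13) gives the claim.

For part 2, suppose the algorithm makes at most $q_0\le q$ products. Simulate the first $\lfloor ctL\rfloor$ products on each sample, using case (b) of Theorem 1. If the algorithm continues with that sample, learn $F$ with $d$ evaluations. Then draw the network from its conditional law given $F$ and the run so far, and continue exactly. This law does not depend on $\theta$, and the continuation cannot increase total variation distance.

At most $q_0/(ctL)$ samples need a continuation. The simulation therefore uses at most $q_0+dq_0/(ctL)$ evaluations, and (13) gives $q_0=\Omega(\min\{d,tL\}/\varepsilon)$. ∎
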